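\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hXi}{\widehat{\Xi}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hxi}{\hat{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lip}[1]{\lVert#1\rVert_{\mathrm{Lip}}}
\newcommand{\vd}{v_{\mathrm{dual}}}
\newcommand{\vl}{v_{\mathrm{Lip}}}
\newtheorem{thm}{Theorem}

\title{\Large\bf A Softmax Proof for Distributionally Robust\\
Weighted $k$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on a handful of samples has to allow for error in the
empirical distributions. Zhu, Xie, Zhang, Gao and Xie showed that, under
Wasserstein uncertainty, weighted $k$-nearest neighbor ($k$-NN) rules attain the
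minimax risk of all randomized classifiers, with optimal weights given by a
finite convex program. We give a short, self-contained proof of this result. It
differentiates one log-sum-exp function at its minimizer and takes a limit of
the resulting softmax classifiers. No duality, minimax or separation theorem is
used. We also examine their further claim that the problem is equivalent to
Lipschitz regularization. We prove it for two classes, disprove it for three,
and give a corrected statement for any number of classes.
\end{abstract}

\section{Introduction}

When each class has only a few labeled examples, one atypical example can
control the vote of a nearest neighbor rule over a large region. Zhu, Xie,
Zhang, Gao and Xie \cite{ZXZGX} address this by choosing the voting weights
against an adversary, who may move the distribution of each class within a
Wasserstein ball.

Their main result, on which their algorithm \texttt{Dr.k-NN} rests, has two parts
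\cite[Theorems 1 and 2]{ZXZGX}. A finite convex program yields least favorable
distributions (LFDs) for the game over all randomized classifiers. Restricting
the game to weighted $k$-NN rules does not change its value, and a $1$-NN rule
that uses the LFDs as weights is optimal. Their proof computes the Bayes risk
through Radon--Nikodym derivatives and an interchangeability principle, rewrites
the max--min problem with couplings, and exchanges $\min$ and $\max$ by convex
programming duality. The exchange carries the difficulty. Many classifiers can
be Bayes optimal for the LFDs, and one must find among them a classifier that is
also safe against every other admissible distribution.

In this paper we construct such a classifier directly. The objective of the
convex program is a sum of maxima. If each maximum is replaced by a log-sum-exp,
the gradient of the objective is itself a randomized classifier. At the
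minimizer, the first-order condition says that the adversary cannot improve
against this classifier. Removing the smoothing gives both parts of the main
result (Theorems~\ref{thm:lfd} and~\ref{thm:knn}), for any number of classes,
any metric and any nonnegative radii.

The remaining theorem of \cite{ZXZGX} identifies the robust problem with a
Lipschitz regularized one. That statement is false in general: it fails for three
classes of five points each in the Euclidean plane. It holds for two classes, and
it holds for any number of classes if the regularized classifier may abstain
(Theorem~\ref{thm:lip}). The main result does not depend on it.

\paragraph{Related work}
The model, the statements being reproved and the choice of $1$-NN weights are due
to \cite{ZXZGX}. Xie, Gao and Xie \cite{XGX} treat two hypotheses without
restricting the support of the adversary. They use duality, and they point out
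that ties between the LFDs cannot be broken arbitrarily. Garc\'ia Trillos, Jacobs
and Kim \cite{GJK} obtain saddle points for a penalized multi-class game on general
spaces through multimarginal transport.

Our tool is classical. Log-sum-exp smoothing is standard in optimization
\cite{Nesterov}. The closest argument we know is the variational proof of Gordan's
theorem in Borwein and Lewis \cite[Section~2.2]{BL}, which obtains multipliers
as a limit of softmax weights, and we borrow that idea. A softmax expression for
the objective also appears in \cite[Section~3.1]{ZXZGX}, where it serves as an
interpretation and plays no part in the proofs.

One could instead make the proof in \cite{ZXZGX} self-contained by adding an
elementary proof of a minimax theorem, such as Loomis's induction (see
\cite{vS}), Fourier--Motzkin elimination \cite{Voorneveld}, or Nikaid\^o's
variational argument as simplified by Calder \cite{Calder}. Our route saves work
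in three ways. First, it optimizes over the adversary's variables only, whereas the
argument in \cite{Calder} minimizes an integral over both strategy sets. Second,
it needs no induction or elimination, and no passage to a matrix game through the
vertices of the uncertainty sets. Third, it produces the classifier from a
formula, and a single chain of inequalities gives the value, the LFDs and the
tie-breaking rule.

\section{Distributionally Robust $k$-NN}\label{sec:model}

This section recalls the model of \cite{ZXZGX}. Section~\ref{sec:rules} describes
the classifiers and Section~\ref{sec:game} the robust problem.

\subsection{Weighted $k$-NN classifier}\label{sec:rules}

Consider $N$ training samples with features in a metric space $(\Xi,c)$ and labels
in $\{1,\dots,M\}$, where every label occurs. Let $\hXi=\{\xi^1,\dots,\xi^n\}$
list the distinct features, so that $n=N$ when none is repeated. Let $\hP_m$ be the
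empirical distribution of class $m$.

A \emph{randomized classifier} is a map $\pi:\Xi\to\Delta_M$, where $\Delta_M$ is
the set of probability vectors in $\R^M$. We identify a tuple $(P_1,\dots,P_M)$ of
distributions on $\hXi$ with the array $p=(p_m^i)$ given by $p_m^i=P_m(\xi^i)$.
The \emph{risk} of $\pi$ is
\begin{equation}\label{eq:risk}
\Psi(\pi;p):=\sum_{m=1}^M\E_{P_m}[1-\pi_m]=M-\ip{\pi}{p},
\qquad
\ip{\pi}{p}:=\sum_{i=1}^n\sum_{m=1}^M\pi_m(\xi^i)\,p_m^i .
\end{equation}
It depends only on the restriction of $\pi$ to $\hXi$.

For a query $\xi$, let $\xi_{(1)},\dots,\xi_{(N)}$ be the training features in
order of increasing distance from $\xi$, with equal distances ordered in any fixed
way. Given $1\le k\le N$ and weights $w_m:\Xi\times\Xi\to\R_+$, class $m$ receives
the vote $\sum_{j=1}^k w_m(\xi,\xi_{(j)})$. A \emph{weighted $k$-NN classifier} is
a randomized classifier that, for some $k$ and $w$, gives positive probability at
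each $\xi$ only to classes with the largest vote. As in the definition and proofs
of \cite{ZXZGX}, the probabilities given to tied classes may depend on $\xi$ and
are chosen as part of the classifier.

\subsection{Robust formulation}\label{sec:game}

Let $\mathcal W(P,P')$ be the minimum of $\E_\gamma[c]$ over couplings $\gamma$ of
$P$ and $P'$. For radii $\vartheta_m\ge0$, put
\[
\cP_m:=\{P\text{ a distribution on }\hXi:\ \mathcal W(P,\hP_m)\le\vartheta_m\},
\qquad \cP:=\cP_1\times\dots\times\cP_M .
\]
The distributionally robust $k$-NN problem is
\begin{equation}\label{eq:knn}
\min_{\pi\text{ weighted $k$-NN}}\ \max_{p\in\cP}\ \Psi(\pi;p).
\end{equation}
Distributions that attain the inner maximum for an optimal classifier are called
LFDs.

\section{Theoretical Properties}\label{sec:theory}

Sections~\ref{sec:robust} and~\ref{sec:express} state the two parts of the main
result, and Section~\ref{sec:lip} treats the Lipschitz formulation. Complete proofs
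are in Appendix~\ref{app}.

\subsection{Robust Classification}\label{sec:robust}

Allowing all randomized classifiers in \eqref{eq:knn} gives the problem
\begin{equation}\label{eq:all}
\min_{\pi:\Xi\to\Delta_M}\ \max_{p\in\cP}\ \Psi(\pi;p).
\end{equation}
The convex program of \cite{ZXZGX}, in the variables $p_m\in\R_+^n$ and
$\gamma_m\in\R_+^{n\times n}$, is
\begin{equation}\label{eq:program}
\begin{aligned}
\min_{p,\gamma}\quad & F(p):=\sum_{i=1}^n\max_{1\le m\le M}p_m^i\\
\text{subject to}\quad
&\sum_{i,j}\gamma_m^{i,j}c(\xi^i,\xi^j)\le\vartheta_m\quad\text{for all }m,\\
&\sum_i\gamma_m^{i,j}=\hP_m(\xi^j)\quad\text{for all }j,m,\qquad
\sum_j\gamma_m^{i,j}=p_m^i\quad\text{for all }i,m .
\end{aligned}
\end{equation}

\begin{thm}[{\cite[Theorem 1]{ZXZGX}}]\label{thm:lfd}
Program \eqref{eq:program} attains its minimum $F^*$. There is a randomized
classifier $\pi^*$ such that, for every minimizer $p^*$,
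\begin{equation}\label{eq:saddle}
\Psi(\pi^*;p)\ \le\ \Psi(\pi^*;p^*)=M-F^*\ \le\ \Psi(\pi;p^*)
\qquad\text{for all }p\in\cP\text{ and all }\pi .
\end{equation}
In particular, $\pi^*$ solves \eqref{eq:all}, the optimal value is $M-F^*$, and
$p^*$ is a tuple of LFDs.
\end{thm}

The function $F$ enters because an average is at most a maximum. Applying this at
each $\xi^i$ gives
\begin{equation}\label{eq:avg}
\ip{\pi}{p}\le F(p),\quad\text{with equality iff }
\pi_m(\xi^i)=0\text{ whenever }p_m^i<\max_l p_l^i .
\end{equation}
So the whole task is to find one classifier with $\ip{\pi^*}{p}\ge F^*$ throughout
$\cP$. We obtain it as a limit of softmax classifiers $\pi^{(t)}$, each within
$nM/t$ of the minimax risk. The construction uses only that $\cP$ is nonempty,
compact and convex.

\subsection{Expressiveness of Weighted $k$-NN}\label{sec:express}

The equality case of \eqref{eq:avg} turns $\pi^*$ into a nearest neighbor rule.

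\begin{thm}[{\cite[Theorem 2]{ZXZGX}}]\label{thm:knn}
Problems \eqref{eq:knn} and \eqref{eq:all} have the same value. Let
$p^*=(P_1^*,\dots,P_M^*)$ be any minimizer of \eqref{eq:program}. Then
$\xi\mapsto\pi^*(\xi_{(1)})$ is a weighted $1$-NN classifier with weights
$w_m(\xi,\xi')=P_m^*(\xi')$. It solves both problems, and $p^*$ is a tuple of
LFDs for both.
\end{thm}

\subsection{Lipschitz Regularization}\label{sec:lip}

For $g:\hXi\to\R$, let $\lip{g}$ be its least Lipschitz constant on $\hXi$. Define
\begin{align*}
D(\pi,\lambda)&:=\sum_{m=1}^M\Big\{\lambda_m\vartheta_m+
\E_{\hxi\sim\hP_m}\max_{\xi\in\hXi}
\big[1-\pi_m(\xi)-\lambda_m c(\xi,\hxi)\big]\Big\},\\
L(f)&:=\sum_{m=1}^M\Big\{\E_{\hP_m}[1-f_m]+\vartheta_m\lip{f_m}\Big\}.
\end{align*}
Let $\vd$ be the infimum of $D$ over $\pi:\hXi\to\Delta_M$ and $\lambda\in\R_+^M$,
and let $\vl$ be the minimum of $L$ over maps $\hXi\to\Delta_M$. Theorem~3 of
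\cite{ZXZGX} asserts that $\vd=\vl$, and that some minimizer of $L$ has optimal
multipliers equal to its Lipschitz norms. To correct this, let
$\Delta_M^-:=\{u\in\R_+^M:\sum_m u_m\le1\}$. A map into $\Delta_M^-$ is a
classifier that may abstain, with abstention counted as an error.

\begin{thm}\label{thm:lip}
\leavevmode
\begin{enumerate}
\item[(i)] For every $M$, the infimum $\vd$ is attained, and
$\vd=\min_{f:\hXi\to\Delta_M^-}L(f)$.
\item[(ii)] If $M=2$, then $\vd=\vl$. If $\pi$ attains $\vl$ and
$\lambda_m=\lip{\pi_m}$, then $(\pi,\lambda)$ attains $\vd$.
\item[(iii)] For $M=3$, there are fifteen distinct points in the Euclidean plane,
five per class, and equal positive radii, for which $\vl=2$ while $\vd$ and the
value of \eqref{eq:knn} are less than $1.991$.
\end{enumerate}
\end{thm}

Part (i) uses the $c$-transform, as does the argument in \cite{ZXZGX}. The transform
makes each $\pi_m$ Lipschitz but may lower it, so the components need no longer
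sum to one. To recover the sum, that argument assumes that $P_m^*$ charges every
point where $\pi_m^*>0$. Optimality does not force this at a point where all the
LFDs vanish. Corollary~1 of \cite{ZXZGX}, a generalization bound, is derived there
from the uncorrected statement, and we make no claim about it.

\section{Conclusion}

The reduction of robust weighted $k$-NN to a finite convex program follows from
first-order optimality for a log-sum-exp function. The same calculation supplies
the tie-breaking probabilities, which the LFD weights alone leave open. The
equivalence with Lipschitz regularization is a separate matter. It holds for two
classes, but with more classes it can fail unless abstention is allowed.

\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app}

\subsection{Proof of Theorem~\ref{thm:lfd}}

\begin{proof}
The feasible set of \eqref{eq:program} is compact and convex, and it contains the
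diagonal couplings with $p_m=\hP_m$. By the definition of $\mathcal W$, its
projection onto $p$ is $\cP$. Hence $\cP$ is nonempty, compact and convex, and
$F^*=\min_{\cP}F$ is attained.

For $t>0$, let $q$ minimize the smooth function
$F_t(p):=\frac1t\sum_i\log\sum_m e^{tp_m^i}$ over $\cP$. The gradient of $F_t$ at
$q$ is a classifier on $\hXi$:
\[
\pi^{(t)}_m(\xi^i):=\frac{e^{tq_m^i}}{\sum_l e^{tq_l^i}}\ \le\ e^{-tg_m^i},
\qquad\text{where } g_m^i:=\max_l q_l^i-q_m^i\ge0 .
\]
For $p\in\cP$, the function $s\mapsto F_t(q+s(p-q))$ on $[0,1]$ is smallest at
$s=0$. Its derivative there, $\ip{\pi^{(t)}}{p-q}$, is therefore nonnegative.
Since $ge^{-tg}\le1/t$ for $g\ge0$, we get
\begin{equation}\label{eq:key}
\ip{\pi^{(t)}}{p}\ \ge\ \ip{\pi^{(t)}}{q}
\ =\ F(q)-\sum_{i,m}\pi^{(t)}_m(\xi^i)\,g_m^i
\ \ge\ F^*-\frac{nM}{t}.
\end{equation}
Let $\pi^*$ be a limit point of $\pi^{(t)}$ in the compact set $(\Delta_M)^n$ as
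$t\to\infty$, extended arbitrarily to $\Xi$. By \eqref{eq:key} and \eqref{eq:avg},
for every minimizer $p^*$, every $p\in\cP$ and every $\pi$,
\[
\ip{\pi^*}{p}\ \ge\ F^*=F(p^*)\ \ge\ \ip{\pi}{p^*}.
\]
Taking $p=p^*$ and $\pi=\pi^*$ shows that $\ip{\pi^*}{p^*}=F^*$. Subtracting from
$M$ gives \eqref{eq:saddle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:knn}}

\begin{proof}
With $k=1$ and the stated weights, the vote for class $m$ at $\xi$ is
$P_m^*(\xi_{(1)})$. Since $\ip{\pi^*}{p^*}=F(p^*)$, the equality case of
\eqref{eq:avg} shows that $\pi^*(\xi_{(1)})$ charges only classes with the largest
vote. Thus $\xi\mapsto\pi^*(\xi_{(1)})$ is a weighted $1$-NN classifier. It agrees
with $\pi^*$ on $\hXi$, where $\xi_{(1)}=\xi$, so it also satisfies
\eqref{eq:saddle}. Its worst-case risk is therefore $M-F^*$, attained at $p^*$, and
no randomized classifier has a smaller one.
\end{proof}

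\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
The minima of $L$ below exist by continuity and compactness.

(i) Given $(\pi,\lambda)$, put
$f_m(\hxi):=\min_{\xi\in\hXi}\{\pi_m(\xi)+\lambda_m c(\xi,\hxi)\}$. Then
$0\le f_m\le\pi_m$, so $f$ maps into $\Delta_M^-$. The triangle inequality gives
$\lip{f_m}\le\lambda_m$. Hence
\[
D(\pi,\lambda)=\sum_m\big\{\lambda_m\vartheta_m+\E_{\hP_m}[1-f_m]\big\}\ge L(f).
\]
Conversely, given $f:\hXi\to\Delta_M^-$, let $\lambda_m=\lip{f_m}$ and take any
classifier $\pi\ge f$, for example by giving the missing probability to class~$1$.
Then $\pi_m(\xi)+\lambda_m c(\xi,\hxi)\ge f_m(\hxi)$ for all $\xi,\hxi\in\hXi$, so
\begin{equation}\label{eq:DL}
D(\pi,\lambda)\le L(f).
\end{equation}
Applying this to a minimizer $f$ proves (i).

(ii) Let $f:\hXi\to\Delta_2^-$ minimize $L$, and label the classes so that
$\lip{f_1}\le\lip{f_2}$. Replacing $f_2$ by $1-f_1$ neither lowers its values nor
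raises its Lipschitz norm. So the classifier $(f_1,1-f_1)$ is also a minimizer, and
$\vl=\vd$ by (i). The second assertion follows from \eqref{eq:DL} with $f=\pi$.

(iii) Let $T$ be a solid equilateral triangle with center $o$ and vertices
$a_1,a_2,a_3$, where $|a_m-o|=1$. Its sides have length $\sqrt3$. For class $m$,
start with one point at $o$ and two at each vertex other than $a_m$. These five
points have empirical distribution
\[
Q_m=0.2\,\delta_o+0.4\sum_{j\ne m}\delta_{a_j}.
\]
Now move each of the fifteen points by at most $0.01$ within $T$ so that they become
distinct, leaving one point at each of $o,a_1,a_2,a_3$. This is the training set, and
we take $\vartheta_m=0.41$. Every $g:\hXi\to\R$ satisfies
$|\E_{\hP_m}g-\E_{Q_m}g|\le0.01\lip{g}$.

For any $\pi:\hXi\to\Delta_3$ we have $\lip{\pi_m}\ge\pi_m(o)-\pi_m(a_m)$, so
\[
\E_{\hP_m}\pi_m-0.41\lip{\pi_m}
\ \le\ \E_{Q_m}\pi_m-0.4\lip{\pi_m}
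\ \le\ 0.4\sum_{j=1}^3\pi_m(a_j)-0.2\,\pi_m(o).
\]
The right-hand sides sum over $m$ to $1.2-0.2=1$. Thus $L(\pi)\ge2$, with equality
for constant classifiers, and $\vl=2$.

On the other hand, let $f_m(\xi)=|\xi-a_m|/(2\sqrt3)$. The sum $f_1+f_2+f_3$ is
convex and equals $1$ at the vertices, so $f$ maps $T$ into $\Delta_3^-$. Also
$\lip{f_m}\le1/(2\sqrt3)$ and $\E_{Q_m}f_m=0.4+0.2/(2\sqrt3)$. By (i),
\[
\vd\le L(f)\le3\Big(1-0.4-\frac{0.2}{2\sqrt3}+\frac{0.01+0.41}{2\sqrt3}\Big)
=1.8+0.11\sqrt3<1.991 .
\]
Finally, take a classifier $\pi\ge f$ on $\hXi$. For $P_m\in\cP_m$, integrating the
Lipschitz inequality against an optimal coupling gives
$\E_{P_m}\pi_m\ge\E_{P_m}f_m\ge\E_{\hP_m}f_m-\vartheta_m\lip{f_m}$. So the value of
\eqref{eq:all} is at most $L(f)$, and by Theorem~\ref{thm:knn} so is the value of
\eqref{eq:knn}.
\end{proof}

\end{document}
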